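\documentclass[twocolumn,amsthm]{autart}
\usepackage{amsmath,amssymb}
\usepackage{xspace}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[sort,numbers]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\So}{\Sigma_{o}}
\newcommand{\Suo}{\Sigma_{uo}}
\DeclareMathOperator{\Fill}{Fill}
\DeclareMathOperator{\rdb}{rd}
\DeclareMathOperator{\wrb}{wr}
\newcommand{\Put}{\mathit{Put}}
\newcommand{\Veto}{\mathit{Veto}}
\newcommand{\fr}[1]{\langle #1\rangle}
\newcommand{\NL}{\textsc{NL}\xspace}
\newcommand{\PSPACE}{\textsc{PSpace}\xspace}

\begin{document}
\begin{frontmatter}

\title{Fine-Grained Complexity of Local Observation Consistency\\ in Discrete-Event Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

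\begin{abstract}
Local observation consistency (LOC) relates a partially observed plant to its abstraction in hierarchical supervisory control. Its verification is known to be \textsc{PSpace}-complete for nondeterministic plants and polynomial for deterministic ones. We classify the problem for every fixed choice of alphabet, observable events, controllable events, and abstraction mask. Either all plants are LOC, or verification is \textsc{PSpace}-complete for nondeterministic and \textsc{NL}-complete for deterministic plants. In the latter case, shortest counterexamples for $n$-state nondeterministic plants have worst-case length $4^{n-o(n)}$ if some event is unobservable and some observable event is erased, and $2^{n\pm o(n)}$ otherwise. Verification takes time $O^*(4^n)$ and $O^*(2^n)$, respectively. Under the strong exponential time hypothesis (SETH), the base $2$ is optimal, and so is the base $4$ if at least two events are observable. For deterministic plants, every case is either solvable in almost linear time, or solvable in quadratic time with an exponent that is optimal under SETH. The local condition of multi-agent control is likewise trivial or hard, with base $2$ in all hard cases.
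\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}
A supervisor for a large discrete-event system is often designed on a smaller abstraction of the plant~\cite{WW96}. To carry such a design over to a partially observed plant, Boutin \emph{et al.}~\cite{BKMSS11} proposed two conditions, \emph{observation consistency} and \emph{local observation consistency} (LOC). Their abstractions are projections, which erase events. Multi-agent control uses relabelings, which merge events, and has its own pair of conditions, the local one being \emph{local relabeling observation consistency} (LROC)~\cite{LKL22}.

The global conditions are undecidable for projections~\cite{MKMJ26} and \PSPACE-complete for relabelings~\cite{M26roc}. For LOC, \PSPACE-completeness was announced in~\cite{KM20} and proved by Masopust~\cite{M26}, who extended the condition to \emph{masks}, which may both erase and merge events. He also showed that deterministic plants can be verified in polynomial time, and obtained the same two results for LROC. His hardness proofs for LOC concern one projection on four events and one relabeling on five, and his algorithm searches through up to $4^n$ pairs of state sets of an $n$-state plant. This leaves three questions. Which abstractions are hard? Are pairs of state sets necessary? And how fast can deterministic plants be verified?

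Questions of this kind have been studied for related properties. Balun \emph{et al.}~\cite{BMO23} showed that the strong exponential time hypothesis (SETH) excludes time $O^*(2^{n/c})$, $c>2$, for opacity and for universality of nondeterministic automata over unbounded alphabets. A shortest string that is not generated by an $n$-state automaton can have length $2^{cn}$, for some $c>0$, over a fixed alphabet~\cite{KRS09}, and length $2^n-1$ over $n$ letters~\cite{R24}. The observer property, the counterpart of LOC under complete observation, has a test quadratic in the number of states~\cite{P14}.

We study LOC for each fixed \emph{signature}, consisting of the alphabet, the observable and controllable events, and the mask (Theorem~\ref{thm:main}). Unless LOC holds for all plants, its verification is \PSPACE-complete for nondeterministic and \NL-complete for deterministic plants; in particular, two events suffice. We call such a signature \emph{two-sided} if some event is unobservable and some observable event is erased, and \emph{one-sided} otherwise. One-sided signatures, which include those of both reductions in~\cite{M26}, admit verification in time $O^*(2^n)$, and the base $2$ is optimal under SETH. For two-sided signatures, shortest counterexamples can have length $4^{n-O(\sqrt n)}$, unconditionally. If moreover at least two events are observable, the base $4$ of the running time is optimal under SETH. Under this hypothesis, projections are thus strictly harder than relabelings. For two-sided signatures with a single observable event, we only confine the base of the running time to the interval $[2,4]$.

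For deterministic plants, we give an almost linear algorithm for the one-sided signatures in which every abstract event has a controllable preimage. All other nontrivial signatures admit a quadratic algorithm whose exponent is optimal under SETH. Finally, LROC is either trivial or as hard as one-sided LOC, as regards completeness and the exponential bounds (Theorem~\ref{thm:lroc}).

\section{Preliminaries}\label{sec:prelim}
We use the notation of~\cite{M26}. For the classes \NL{} and \PSPACE, and for the closure of \NL{} under complement, see~\cite{AB09}. The notation $O^*$ hides polynomial factors, and $\alpha$ is the inverse Ackermann function.

A \emph{plant} is a nondeterministic finite automaton (NFA) $G=(S,\Sigma,\delta,I)$ with all states final. It generates the prefix-closed language $L(G)=\{s:\delta(I,s)\neq\emptyset\}$, and we write $n=|S|$. A deterministic automaton (DFA) has one initial state and a partial transition function, and it is \emph{complete} if the function is total. Auxiliary automata may have non-final states. The prefix closure of a language $K$ is $\overline K$, and $K$ is \emph{prefix-free} if none of its strings is a proper prefix of another.

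The alphabet $\Sigma$ is partitioned into observable events $\So$ and unobservable events $\Suo$, and the morphism $P$ deletes the latter. A \emph{mask} is a morphism $M\colon\Sigma^*\to T^*$ that sends each event to $\varepsilon$ or to an abstract event of $T$. Every abstract event is the image of some event, but not of both an observable and an unobservable one. The events of $E=\{a\in\Sigma:M(a)=\varepsilon\}$ are \emph{erased}, and distinct events with the same nonempty image are \emph{merged}. Projections merge nothing, and relabelings erase nothing. For the set $\Sigma_c\subseteq\Sigma$ of controllable events, let $C=\Sigma_c\setminus E$.

\begin{definition}[\cite{BKMSS11,M26}]\label{def:loc}
Let $L\subseteq\Sigma^*$ be prefix-closed. For $s\in L$ and $e\in C$, put
\[
 \Fill(s,e)=\{P(y): y\in E^*,\ sye\in L\}.
\]
A \emph{counterexample} is a triple $(s,s',e)\in L\times L\times C$ such that $P(s)=P(s')$, both $M(se)$ and $M(s'e)$ belong to $M(L)$, and $\Fill(s,e)\cap\Fill(s',e)=\emptyset$. Its \emph{length} is $\max\{|s|,|s'|\}$. The language $L$, or a plant generating it, is \emph{LOC} if there is no counterexample.
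\end{definition}

\begin{definition}\label{def:sig}
A \emph{signature} is a tuple $\sigma=(\Sigma,\So,\Sigma_c,M)$. It is \emph{trivial} if $C=\emptyset$, or if $M$ neither erases nor merges events. A nontrivial signature is \emph{two-sided} if $\Suo\neq\emptyset$ and $E\cap\So\neq\emptyset$, and \emph{one-sided} otherwise. It is \emph{full} if $M(C)=T$.
\end{definition}

Over a trivial signature, every plant is LOC. This is clear for $C=\emptyset$, and in the other case $M$ is injective, so that $M(se)\in M(L)$ gives $\varepsilon\in\Fill(s,e)$. From now on, the signature is fixed and nontrivial, the plant is the only input, and hidden constants may depend on the signature. We write $\ell_\sigma(n)$ for the largest length of a shortest counterexample among the plants with at most $n$ states that are not LOC.

\begin{exmp}
Let $\Sigma=\{a,b\}$, where $a$ is unobservable and controllable, $b$ is observable, and $M$ is the projection erasing $b$. This signature is two-sided. For $L=\overline{ab\Sigma^*}$, all sets $\Fill(s,a)$ are nonempty, so no counterexample has $s=s'$. Nevertheless, $(\varepsilon,a,a)$ is a counterexample, since $\Fill(\varepsilon,a)=\{\varepsilon\}$ and $\Fill(a,a)=b^+$.
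\end{exmp}

SETH~\cite{IP01} states that for every $\eta>0$ there is $k$ such that satisfiability of $k$-CNF formulas with $\nu$ variables cannot be decided in time $O((2-\eta)^\nu)$. We need two known facts.
\begin{description}
\item[(F1)] For all $k$ and $\theta>0$, a $k$-CNF formula with $\nu$ variables can be rewritten in time $O^*(2^{\theta\nu})$ as a disjunction of at most $2^{\theta\nu}$ $k$-CNF formulas over the same variables, each with $O(\nu)$ clauses~\cite{IPZ01}.
\item[(F2)] Under SETH, there is no $\eta>0$ such that time $m^{2-\eta}d^{O(1)}$ suffices to decide whether two of $m$ given nonzero vectors in $\{0,1\}^d$ are orthogonal, that is, have disjoint supports~\cite{W05}.
\end{description}
Fact (F2) is usually stated for two lists of vectors. Appending $10$ to the vectors of one list and $01$ to those of the other gives the form above.

\section{Upper Bounds}\label{sec:upper}
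Let $G=(S,\Sigma,\delta,I)$ be a plant and $L=L(G)$. We start from the decomposition in~\cite[Lem.~4]{M26}, in a slightly different form.

\begin{lemma}\label{lem:split}
The language $L$ is LOC if and only if, for all $e\in C$ and $s,s'\in L$,
\begin{description}
\item[(C1)] $M(se)\in M(L)$ implies $\Fill(s,e)\neq\emptyset$, and
\item[(C2)] if $P(s)=P(s')$ and neither $\Fill(s,e)$ nor $\Fill(s',e)$ is empty, then the two sets meet.
\end{description}
For one-sided signatures, (C2) always holds.
\end{lemma}
\begin{proof}
A counterexample violates (C1) if one of its two sets is empty, and (C2) otherwise. A violation of (C1) gives the counterexample $(s,s,e)$. A violation of (C2) gives $(s,s',e)$, because $\Fill(s,e)\neq\emptyset$ implies $M(se)\in M(L)$. Finally, if $\Suo=\emptyset$, then $P(s)=P(s')$ forces $s=s'$, and if $E\cap\So=\emptyset$, then every nonempty set $\Fill(s,e)$ equals $\{\varepsilon\}$.
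\end{proof}

For a state $p$, let $\Fill(p,e)=\{P(y):y\in E^*,\ \delta(p,ye)\neq\emptyset\}$. Then $\Fill(s,e)$ is the union of these sets over $p\in\delta(I,s)$. We use three graphs on pairs. A component that is a state moves along transitions of $G$. A component that is a set $X\subseteq S$ moves under $a$ to $\delta(X,a)$, provided that this set is nonempty.

The graph $\mathcal G_0$ has the nodes $S\times S$. In one step, one component moves under an event of $E\cap\Suo$, or both move under the same event of $E\cap\So$. The sets $\Fill(p,e)$ and $\Fill(q,e)$ meet if and only if $(p,q)$ reaches a pair in which both states have an $e$-transition. For $p=q$, this decides whether $\Fill(p,e)$ is nonempty.

The graph $\mathcal G_1$ has the nodes $2^S\times S$ and starts in the nodes $(I,q)$ with $q\in I$. In one step, one component moves under an erased event, or both move under events with the same nonempty image. By induction, its reachable nodes are the pairs $(\delta(I,s),q)$ with $s\in L$ and $q\in\delta(I,z)$ for some $z$ with $M(z)=M(s)$.

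The graph $\mathcal G_2$ has the nodes $2^S\times2^S$ and starts in $(I,I)$. In one step, one component moves under an unobservable event, or both move under the same observable event. Its reachable nodes are the pairs $(\delta(I,s),\delta(I,s'))$ with $s,s'\in L$ and $P(s)=P(s')$~\cite[Lem.~5]{M26}. The bound $4^n$ below is implicit in~\cite{M26}.

\begin{proposition}\label{prop:nfa-upper}
For NFAs, LOC is decidable in time $O^*(4^n)$, and $\ell_\sigma(n)\le4^n$. If $\sigma$ is one-sided, it is decidable in time $O^*(2^n)$, and $\ell_\sigma(n)\le n2^n$.
\end{proposition}
\begin{proof}
We have $M(se)\in M(L)$ if and only if $ze'\in L$ for some string $z$ and event $e'$ with $M(z)=M(s)$ and $M(e')=M(e)$; to obtain them, cut a witness after its last event outside $E$. Hence (C1) fails if and only if $\mathcal G_1$ has a reachable node $(X,q)$ such that, for some $e\in C$, the state $q$ has a transition with image $M(e)$ and $\Fill(p,e)=\emptyset$ for all $p\in X$. Likewise, a failure of (C2) is a property of a reachable node of $\mathcal G_2$. Each node is tested in polynomial time by means of $\mathcal G_0$. The two graphs have $n2^n\le 4^n$ and $4^n$ nodes, and each step of a shortest path to a violation adds at most one event to each string. By Lemma~\ref{lem:split}, only $\mathcal G_1$ is needed for one-sided signatures.
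\end{proof}

\begin{proposition}\label{prop:dfa-upper}
For DFAs, LOC verification is in \NL{} and takes time $O(n^2)$.
\end{proposition}
\begin{proof}
Only singleton sets are reachable, so each of the three graphs has $O(n^2)$ relevant nodes and edges. One backward search in $\mathcal G_0$ for each $e\in C$ finds all pairs $(p,q)$ for which $\Fill(p,e)$ and $\Fill(q,e)$ meet. Afterwards, each reachable node of $\mathcal G_1$ and $\mathcal G_2$ is tested in constant time. For membership in \NL, guess a violating node and an event $e$, and verify a constant number of reachability and non-reachability statements in the three graphs. The closure of \NL{} under complement handles the latter and turns the resulting test for failure into a test for LOC.
\end{proof}

For full one-sided signatures, pairs of states can be avoided. We adapt the state-merging technique of Hopcroft and Karp~\cite{HK71}.

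\begin{proposition}\label{prop:linear}
If $\sigma$ is one-sided and full, LOC is decidable for DFAs in time $O(n\alpha(n))$.
\end{proposition}
\begin{proof}
Delete the states that are not reachable from the initial state $q_0$. Let $\approx$ be the least equivalence on $S$ such that, whenever the transitions exist,
\begin{description}
\item[(i)] $p\approx\delta(p,a)$ for $a\in E$, and
\item[(ii)] $p\approx q$ and $M(a)=M(b)\neq\varepsilon$ imply $\delta(p,a)\approx\delta(q,b)$.
\end{description}
We claim that (C1) is equivalent to the following condition.
\begin{description}
\item[($*$)] If $p\approx q$, $e\in C$, and $q$ has a transition with image $M(e)$, then $\Fill(p,e)\neq\emptyset$.
\end{description}
By induction on paths, the components of every reachable node of $\mathcal G_1$ are equivalent. Hence ($*$) implies (C1), by the proof of Proposition~\ref{prop:nfa-upper}.

Assume (C1), and let $L_p$ be the language generated from $p$. We show that, for $s\in L$ and $p=\delta(q_0,s)$,
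\begin{equation}\label{eq:observer}
 M(L_p)=\{t\in T^*: M(s)t\in M(L)\}.
\end{equation}
The inclusion from left to right is clear. For the other, we use induction on $|t|$, for all $s$ at once, the case $t=\varepsilon$ being trivial. Let $t=\tau t'$ with $\tau\in T$. Since $\sigma$ is full, $\tau=M(e)$ for some $e\in C$, and (C1) gives $y\in E^*$ with $sye\in L$. As $M(sye)t'\in M(L)$, the induction hypothesis yields $t'\in M(L_{\delta(p,ye)})$, and so $t\in M(L_p)$.

By~\eqref{eq:observer}, $M(L_{\delta(p,a)})=\{t:M(a)t\in M(L_p)\}$ for every transition. The equivalence defined by $M(L_p)=M(L_q)$ therefore satisfies (i) and (ii), and hence contains $\approx$. Under the premise of ($*$), we get $M(e)\in M(L_q)=M(L_p)$, and (C1) gives $\Fill(p,e)\neq\emptyset$. This proves the claim.

To compute $\approx$, start from singleton classes. For each $\tau\in T$, a class stores the target of one transition with image $\tau$ from one of its states, if there is such a transition. A worklist initially holds the $O(n)$ pairs required by (i), and by (ii) for $p=q$. When a pair from the list lies in different classes, unite them. For each $\tau$ for which both classes store a target, keep one target and add the pair of targets to the list. Every listed pair belongs to $\approx$. Once the list is empty, all transitions with image $\tau$ from a class lead to the class of its stored target, so the partition satisfies (i) and (ii) and equals $\approx$. There are fewer than $n$ unions, and thus $O(n)$ pairs, which union--find processes in time $O(n\alpha(n))$~\cite{T75}.

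Finally, a backward search in $G$ along erased events finds the states $p$ with $\Fill(p,e)\neq\emptyset$, and ($*$) is checked class by class in linear time.
\end{proof}

For projections, \eqref{eq:observer} is the observer property of $L$~\cite{WW96}. The proof thus tests this property in almost linear time for DFAs with all states final. The quadratic test of~\cite{P14} applies to more general automata.

\section{Lower Bounds}\label{sec:lower}
Most of our plants allow every event, except after certain critical strings. For disjoint sets $K_1,K_2\subseteq\Sigma^+$ with a prefix-free union, and for $F_1,F_2\subseteq\Sigma$, let
\begin{equation}\label{eq:L}
 L=\Sigma^*\setminus(K_1F_1\cup K_2F_2)\Sigma^*.
\end{equation}
Then $L$ is prefix-closed and contains $K_1\cup K_2$. For $s\in L$ and $x\in\Sigma$, we have $sx\notin L$ if and only if $s\in K_i$ and $x\in F_i$ for some $i$.

Since $\sigma$ is nontrivial, there are events $a,b$ with
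\begin{equation}\label{eq:ab}
 a\neq b,\qquad a\notin E,\qquad M(b)\in\{\varepsilon,M(a)\}.
\end{equation}
Indeed, take $a\in C$ and $b\in E$ if $E\neq\emptyset$, and two merged events otherwise.

\begin{lemma}\label{lem:one}
Let $a,b$ satisfy~\eqref{eq:ab}, and let $K_1\subseteq a\Sigma^*$, $F_1=\Sigma$, and $K_2=\emptyset$. Then $L$ is LOC if and only if $K_1=\emptyset$. Every counterexample contains a string of $K_1$.
\end{lemma}
\begin{proof}
If $s\in L\setminus K_1$, then $\varepsilon\in\Fill(s,e)$ for all $e\in C$, so a counterexample needs a string of $K_1$. Conversely, let $s=at\in K_1$ and $e\in C$. Put $z=bs$ if $b\in E$, and $z=bt$ otherwise. Then $M(z)=M(s)$ and $ze\in b\Sigma^*\subseteq L$, whereas $\Fill(s,e)=\emptyset$. Hence (C1) fails.
\end{proof}

\begin{lemma}\label{lem:two}
Let $b\in E\cap\So$, let no string of $K_1\cup K_2$ end with $b$, and let $F_1=E$ and $F_2=\Sigma\setminus\{b\}$. Then $L$ is LOC if and only if $P(K_1)\cap P(K_2)=\emptyset$. Every counterexample contains a string of $K_1$ and a string of $K_2$.
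\end{lemma}
\begin{proof}
Let $s\in L$ and $e\in C$. If $s\notin K_2$, then $\varepsilon\in\Fill(s,e)$, since $e\notin F_1$. If $s\notin K_1$, then $sb\in L\setminus(K_1\cup K_2)$, and so $b\in\Fill(s,e)$. Thus a counterexample needs a string of $K_1$ and a string of $K_2$, and they have the same observation. Conversely, let $s\in K_1$ and $s'\in K_2$ with $P(s)=P(s')$. Then $\Fill(s,e)=\{\varepsilon\}$, while $\Fill(s',e)$ is a nonempty set of strings beginning with $b$. Hence (C2) fails.
\end{proof}

To preserve the base of an exponential bound, a plant must store $N$ bits in $N+o(N)$ states, even over two events. We use a delay line, the device by which an NFA compares successive configurations of a machine~\cite{MS72}. Our plants contain a single line, whose states need not decode the letters that pass.

Let $\Gamma$ be a fixed alphabet, let $\$_1,\$_2\notin\Gamma$ be end markers, and let $b\in\Sigma$. A \emph{code} assigns to each symbol $\gamma\in\Gamma\cup\{\$_1,\$_2\}$ a string $h(\gamma)\in\Sigma^+$ subject to two requirements: no code word is a prefix of the code word of another symbol, and for $\gamma\in\Gamma$ the event $b$ occurs in $h(\gamma)$ exactly once, at the end. We extend $h$ to a morphism. For $a\neq b$, the \emph{standard code} $h_{a,b}$ numbers the symbols by $j=1,2,\dots$ and maps the $j$th symbol to $a^jb$ if it is in $\Gamma$, and to $a^jba$ if it is an end marker.

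Given $\Put,\Veto\subseteq\Gamma$ and $N\ge1$, a word $w_1\cdots w_m\in\Gamma^*$ is \emph{safe} if there is no $t$ with $w_t\in\Put$ and $w_{t+N}\in\Veto$.

\begin{lemma}\label{lem:line}
Fix a code $h$ and sets $F_1,F_2\subseteq\Sigma$. Let $B_1,B_2$ be NFAs over $\Gamma$ with $c$ states in total, neither of which rejects a word with a letter of $\Put$ among its last $N$ letters. In time polynomial in $N+c$, one can construct a plant with $N+O(c)$ states that generates~\eqref{eq:L} for
\[
 K_i=\{h(w\$_i): w\in\Gamma^*\setminus L(B_i),\ w\text{ is safe}\}.
\]
\end{lemma}
\begin{proof}
A \emph{coded transition} under a symbol $\gamma$ is a path labeled $h(\gamma)$. Coded transitions with the same source and symbol share their inner states and branch on the last event, so they cost $O(1)$ states per source. The plant has a state $\top$ with loops under all events, and three parts, each with its own initial states.

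The first part is a DFA of constant size that generates~\eqref{eq:L} with $H_i=h(\Gamma^*\$_i)$ in place of $K_i$. The second consists of $B_1$ and $B_2$ with all transitions coded, and of a coded transition under $\$_i$ from each final state of $B_i$ to $\top$. The third is the line $d_0,\dots,d_N$. Its initial state $d_0$ has coded loops under $\Gamma$ and coded transitions to $d_1$ under $\Put$. For $1\le j<N$, the state $d_j$ goes to $d_{j+1}$ under the event $b$ and loops under all other events. The state $d_N$ has coded transitions to $\top$ under $\Veto$. Altogether, there are $N+O(c)$ states.

The first part generates a subset of $L$. It misses exactly the strings of $sF_i\Sigma^*$ with $s=h(w\$_i)\in H_i$. Since $H_1$ and $H_2$ are disjoint and their union is prefix-free, such a string belongs to $L$ if and only if $s\notin K_i$. It therefore suffices to show that the other two parts reach $\top$ under $s$ if $s\notin K_i$, and have no run on $s$ if $s\in K_i$.

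A coded transition entered at the beginning of a code word of $s$ either reads exactly that code word or blocks before completing it. A run that enters $d_1$ on $h(w_t)$ advances by one state on each further letter of $w$, and it is in $d_N$ just before $h(w_{t+N})$, if that letter exists. Thus $s$ leads to $\top$ if $w$ is not safe, and the second part leads to $\top$ if $w\in L(B_i)$.

Now let $w$ be safe and rejected by $B_i$. The runs of the second part, and the run that stays in $d_0$, cannot read $h(\$_i)$. A run that enters $d_1$ on $h(w_t)$ has $t+N\le|w|$ by the assumption on $B_i$, and it blocks on $h(w_{t+N})$, because $w_{t+N}\notin\Veto$. Hence no run is left.
\end{proof}

\begin{proposition}\label{prop:hard}
For every nontrivial signature, LOC verification is \PSPACE-hard for NFAs and \NL-hard for DFAs.
\end{proposition}
\begin{proof}
Universality of an automaton $A$ over $\Gamma=\{0,1\}$ is \PSPACE-hard for NFAs~\cite{KRS09}. It is \NL-hard for complete DFAs, by~\cite{J75} and the closure of \NL{} under complement. Take $a,b$ as in~\eqref{eq:ab}, and let $K_1=\{h_{a,b}(w\$_1):w\notin L(A)\}$. The language of Lemma~\ref{lem:one} is LOC if and only if $A$ is universal. If $A$ is an NFA, Lemma~\ref{lem:line} provides a plant for it, with $N=1$, $\Put=\emptyset$, $B_1=A$, and $B_2$ universal. If $A$ is a complete DFA, construct a complete DFA for $K_1$ in logarithmic space, delete the transitions under $F_1$ that leave its final states, and make all states final.
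\end{proof}

The line detects that a written one is read as a zero, but not the opposite error. We now turn it into an exact register. Here and in Proposition~\ref{prop:seth}, large numbers are handled through their residues modulo small coprime numbers, an idea going back to~\cite{SM73}.

Let $\Delta$ be a fixed alphabet with maps $\rdb,\wrb\colon\Delta\to\{0,1\}$, and let $N=g(g+1)$ with $g\ge2$. A \emph{record} is a nonempty word $v$ over $\Delta$ whose length is divisible by $N$. Its successive blocks of length $N$ are its \emph{rounds}. A round \emph{reads} the $N$ bits given by $\rdb$ and \emph{writes} those given by $\wrb$. The record is \emph{consistent} if each round after the first reads what its predecessor wrote.

Let $\Gamma=(\Delta\cup\{\#\})\times\{0,1\}^2$ for a new symbol $\#$. The \emph{frame} $\fr v\in\Gamma^*$ is the word $v\#^N$ with two flags added at each position $t=0,1,\dots$, which tell whether $g$ divides $t$ and whether $g+1$ divides $t$. Both flags are set exactly where a round or the final block $\#^N$ begins.

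A set $V$ of records has \emph{cost} $c$ if we are given an NFA with at most $c$ states that accepts $\fr v$ exactly for the records $v\notin V$. Its behavior on words that are not frames is irrelevant. Costs add up under intersection, and a condition that a complete DFA with $c$ states checks on frames has cost $c$.

\begin{lemma}\label{lem:reg}
Fix a code $h$ and sets $F_1,F_2\subseteq\Sigma$. Given sets $V_1,V_2$ of cost $c$, one can construct, in time polynomial in $N+c$, a plant with $N+O(c+\sqrt N)$ states that generates~\eqref{eq:L} for
\[
 K_i=\{h(\fr v\$_i): v\in V_i,\ v\text{ is consistent}\}.
\]
\end{lemma}
\begin{proof}
Let $\Put$ consist of the letters whose first component is an $x\in\Delta$ with $\wrb(x)=1$, and $\Veto$ of those whose first component is an $x\in\Delta$ with $\rdb(x)=0$. Let $B_i$ be the disjoint union of the NFA given for $V_i$ and of the following automata, which have $O(g)$ states in total.

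Two complete DFAs count the positions modulo $g$ and $g+1$, respectively, and accept if the corresponding flag is wrong somewhere or the length is not divisible by the modulus. A complete DFA of constant size accepts unless the first components form a word of $\Delta^+\#^+$ and the first $\#$ is the last letter with both flags set. Together, these three accept exactly the words that are not frames. Finally, for each of the moduli $g+1$ and $g+2$, an NFA guesses two successive rounds. It counts up on the ones written in the first and down on the ones read in the second, and accepts if the resulting residue is nonzero.

Every rejected word is a frame and thus ends with $N$ letters outside $\Put$, so Lemma~\ref{lem:line} applies. A frame is safe if and only if each round after the first reads a one wherever its predecessor wrote a one. In that case, the number of additional ones read in a round lies between $0$ and $N$. It is divisible by $(g+1)(g+2)>N$ if and only if it is zero. Hence the safe words rejected by $B_i$ are exactly the frames of the consistent records in $V_i$.
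\end{proof}

\begin{proposition}\label{prop:length}
For every nontrivial signature, $\ell_\sigma(n)\ge2^{n-O(\sqrt n)}$. For every two-sided signature, $\ell_\sigma(n)\ge4^{n-O(\sqrt n)}$.
\end{proposition}
\begin{proof}
Let $\Delta=\{0,1\}^2$, with $\rdb$ and $\wrb$ returning the two components. We regard $N$ bits as a number, with the least significant bit first. For $i\in\{1,2\}$, let $V_i$ consist of the records in which the first round reads $i-1$, the last round reads $2^N-1$, and a round that reads $x$ writes $x+1$ if $x<2^N-1$, and $i-1$ otherwise. A DFA of constant size checks this on frames. The numbers of rounds of the consistent records in $V_1$ are exactly the positive multiples of $2^N$, and for $V_2$ they are the positive multiples of $2^N-1$.

For the first bound, take $a,b$ as in~\eqref{eq:ab}, and apply Lemma~\ref{lem:reg} to $h_{a,b}$, $V_1$, and the empty set in place of $V_2$, with $F_1=\Sigma$. By Lemma~\ref{lem:one}, the plant is not LOC, and every counterexample has length at least $2^N$.

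For the second bound, take $a\in\Suo$ and $b\in E\cap\So$, and apply Lemma~\ref{lem:reg} to $h_{a,b}$, $V_1$, and $V_2$, with $F_1,F_2$ as in Lemma~\ref{lem:two}. The observation of $h_{a,b}(\fr v\$_i)$ is $b^{|v|+N+1}$. A string of $K_1$ and a string of $K_2$ therefore look alike if and only if their records have the same number of rounds. This happens for the first time at $2^N(2^N-1)$ rounds. By Lemma~\ref{lem:two}, the plant is not LOC, and no counterexample is shorter than this number.

Both plants have $N+O(\sqrt N)$ states. The largest $g$ for which this bound is at most $n$ gives $N=n-O(\sqrt n)$.
\end{proof}

We next store a truth assignment in the register. For the base $4$, two look-alike strings keep different halves of the assignment in the \emph{same} line. It remains to fit the formula into $o(N)$ further states.

\begin{proposition}\label{prop:seth}
Assume SETH, and let $0<\eta<1$. For no nontrivial signature is LOC of NFAs decidable in time $O((2-\eta)^n)$. For no two-sided signature with $|\So|\ge2$ is it decidable in time $O((4-\eta)^n)$.
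\end{proposition}
\begin{proof}
Let $r=1$ for the first claim and $r=2$ for the second. Fix $k$, and let $\varphi$ be a $k$-CNF formula with $\nu$ variables and $O(\nu)$ clauses. After adding unused variables, we may name the variables $x_{i,t}$ with $1\le i\le r$ and $0\le t<N$, where $N=g(g+1)=\nu/r+O(\sqrt\nu)$. After repeating clauses, we may assume that they are $\varphi_0,\dots,\varphi_{m-1}$, where $m=p(p+1)$ and $p=O(\sqrt N)$. For $\beta\in\{0,1\}^r$, we say that $(t,\beta)$ \emph{hits} a clause if setting $x_{i,t}=\beta_i$ for all $i$ makes one of its literals true.

A letter of $\Delta=\{0,1\}^r\times\{0,1\}\times\{1,\dots,r\}$ consists of a \emph{value} $\beta$, a bit telling whether the letter is \emph{marked}, and a \emph{mode} $i$. It reads and writes $\beta_i$. We number the rounds, and the positions within a round, from $0$. For $1\le i\le r$, let $V_i$ be the set of records with the following properties.
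\begin{description}
\item[(V1)] All letters have mode $i$, every round contains a marked letter, and the number of rounds is divisible by $p$ and by $p+1$.
\item[(V2)] If position $t$ of round $j$ holds a marked letter with value $\beta$, then $(t,\beta)$ hits $\varphi_{j\bmod m}$.
\end{description}

The formula $\varphi$ is satisfiable if and only if there are consistent records $v_i\in V_i$, $1\le i\le r$, that differ only in their modes. Indeed, given a satisfying assignment, repeat it in $m$ rounds, and mark in round $j$ a position that hits $\varphi_j$. Conversely, the consistency of $v_i$ says that the $i$th components of the values are the same in all rounds. All rounds thus carry one assignment. There are at least $m$ of them, and the marked letter of round $j<m$ shows that this assignment satisfies $\varphi_j$.

We show that $V_i$ has cost $O(\sqrt N\log^3N)$. Condition (V1) has cost $O(p)$, so we need an NFA that detects a failure of (V2) on records satisfying (V1). Let $\Pi$ be the set of the first $\lfloor k\log_2N\rfloor+1$ primes, whose sum is $O(\log^3N)$. The NFA works in three phases.

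In the first phase, it counts the rounds modulo $p$. On entering some round $j$, it guesses an index $j'\in\{0,\dots,m-1\}$ with $j'\equiv j\pmod p$, a value $\beta$, a prime $\pi\in\Pi$, and a residue $\rho$ modulo $\pi$. The guess is allowed only if there is no $t'\equiv\rho\pmod\pi$ such that $(t',\beta)$ hits $\varphi_{j'}$. This restriction is built into the transition relation. Afterwards, the NFA remembers only $\beta$, $\pi$, $\rho$, and $\kappa=j'\bmod(p+1)$.

In the second phase, it decrements the stored residue modulo $\pi$ with each letter. In this way, it searches round $j$ for a marked letter with value $\beta$ at a position congruent to the guessed $\rho$. It blocks if the round ends first.

In the third phase, it keeps only $\kappa$, and increments it modulo $p+1$ at the start of each later round and of the final block. It accepts if $\kappa=0$ at the end of the frame.

This NFA has $O(p\log^3N)$ states and is constructible in polynomial time. Since the number of rounds is divisible by $p+1$, the final value of $\kappa$ is $j'-j$ modulo $p+1$. In an accepting run, $j'$ is therefore congruent to $j$ modulo both $p$ and $p+1$, so $j'=j\bmod m$, and the letter found violates (V2). Conversely, let (V2) fail for $j,t,\beta$. There are at most $k$ positions $t'$ such that $(t',\beta)$ hits $\varphi_{j\bmod m}$, and all of them differ from $t$. The product of the numbers $|t-t'|$ lies between $1$ and $N^k$, so it has at most $k\log_2N$ prime divisors. Some $\pi\in\Pi$ does not divide it, and the guess $j'=j\bmod m$, $\beta$, $\pi$, $\rho=t\bmod\pi$ leads to acceptance.

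For $r=1$, take $a,b$ as in~\eqref{eq:ab}, and apply Lemma~\ref{lem:reg} to $h_{a,b}$, $V_1$, and $V_2=\emptyset$, with $F_1=\Sigma$. By Lemma~\ref{lem:one}, the plant is LOC if and only if $\varphi$ is unsatisfiable.

For $r=2$, take $b\in E\cap\So$, $a\in\So\setminus\{b\}$, and $u\in\Suo$. Let $h$ agree with $h_{a,b}$, except that $h(\$_2)=u\,h(\$_1)$, and that a letter of mode $2$ is coded by $u$ followed by the code word of the same letter with mode $1$. This is again a code. For $v_1\in V_1$ and $v_2\in V_2$, the strings $h(\fr{v_1}\$_1)$ and $h(\fr{v_2}\$_2)$ end with $a$, and they have the same observation if and only if $v_1$ and $v_2$ differ only in their modes. Lemmas~\ref{lem:reg} and~\ref{lem:two} thus give a plant that is LOC if and only if $\varphi$ is unsatisfiable.

In both cases, the plant has $n=\nu/r+o(\nu)$ states. Write $2^r-\eta=2^{r(1-2\theta)}$ with $0<\theta<1/2$. An algorithm running in time $O((2^r-\eta)^n)$ would decide $\varphi$ in time $2^{(1-2\theta)\nu+o(\nu)}$. By (F1), all $k$-CNF formulas could then be decided in time $2^{(1-\theta)\nu+o(\nu)}$. As $\theta$ does not depend on $k$, this contradicts SETH.
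\end{proof}

We finally show that, under SETH, Proposition~\ref{prop:linear} covers all nontrivial signatures for which an exponent below $2$ is possible. The second case of the proof passes through the intersection of two DFAs, whose quadratic hardness under SETH is due to Wehar~\cite{W16}; see also~\cite{GM24}.

\begin{proposition}\label{prop:quadratic}
Assume SETH, and let $\sigma$ be a nontrivial signature that is two-sided or not full. Then LOC of DFAs is not decidable in time $O(n^{2-\eta})$ for any $\eta>0$.
\end{proposition}
\begin{proof}
Let $v_1,\dots,v_m\in\{0,1\}^d$ be nonzero; by repeating vectors, we make $m$ a power of two. By (F2), it suffices to construct, in time linear in its size, a deterministic plant with $O(m(d+\log m))$ states that is LOC if and only if no two of the vectors are orthogonal.

Let $\sigma$ be two-sided, and take $b\in E\cap\So$ and $u\in\Suo$. Index the coordinates by $\mathbb Z_d$. The states are $q_1,\dots,q_m$, the pairs $(i,t)$ with $1\le i\le m$ and $t\in\mathbb Z_d$, and a state $\top$ with loops under all events. The initial state is $q_1$. The event $u$ leads from $q_i$ to $q_{i+1}$ for $i<m$. The event $b$ leads from $q_i$ to $(i,0)$ and from $(i,t)$ to $(i,t+1)$. Every event outside $E$ leads to $\top$ from each $(i,t)$ with $v_i[t]=1$, and from each $q_i$ at which it is not yet defined. For $e\in C$, we have $\varepsilon\in\Fill(q_i,e)$, $b^*\subseteq\Fill(\top,e)$, and
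\[
 \Fill((i,t),e)=\{b^j: v_i[t+j]=1\}\neq\emptyset .
\]
Thus (C1) holds, and $\Fill(\top,e)$ meets all these sets. Two look-alike strings that avoid $\top$ end either in states $q_i,q_{i'}$, whose sets share $\varepsilon$, or in states $(i,t),(i',t)$, whose sets are disjoint exactly if $v_i$ and $v_{i'}$ are orthogonal. Every pair $i,i'$ occurs, by the strings $u^{i-1}b$ and $u^{i'-1}b$. Hence (C2) holds if and only if there is no orthogonal pair.

Now let $\sigma$ be one-sided and not full, so that only (C1) matters. Let $A_1,A_2$ be complete DFAs over $\{0,1\}$ that read two indices $i,i'$, of $\log_2m$ bits each, followed by a vector $z\in\{0,1\}^d$. The DFA $A_1$ accepts if $z=v_i$, and $A_2$ accepts if $z$ is orthogonal to $v_{i'}$. Each remembers only one index and has $O(m(d+\log m))$ states. Their languages meet if and only if there is an orthogonal pair.

Choose $\gamma\in M(C)$ and $\tau\in T\setminus M(C)$. Define a morphism $f$ by $f(0)=\gamma\gamma$ and $f(1)=\gamma\tau$, and put $U=\overline{f(\{0,1\}^*)}$,
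\[
 U_1=U\cup f(L(A_1))\tau,\qquad U_2=U\cup\overline{f(L(A_2))\tau\gamma},
\]
and $W_i=\{s\in(\Sigma\setminus E)^*:M(s)\in U_i\}$. Take $a,b$ as in~\eqref{eq:ab}, and let $[a]$ be the set of events with image $M(a)$. If $b\in E$, let $X_1=[a]$ and $X_2=b[a]$. Otherwise, let $X_1=[a]\setminus\{b\}$ and $X_2=\{b\}$. The language $L=\overline{X_1W_1\cup X_2W_2}$ is generated by a DFA of size linear in the sizes of $A_1$ and $A_2$, and $M(L)=\{\varepsilon\}\cup M(a)(U_1\cup U_2)$.

After a string of $L$ with empty image, all events of $[a]$ are enabled, so (C1) holds there. For $s\in X_iW_i$ with $M(s)=M(a)t$, it fails for $e$ if and only if $tM(e)\in U_{3-i}\setminus U_i$. This requires $t\in U_1\cap U_2$ and, since $\tau\notin M(C)$, also $M(e)=\gamma$. If $t\in U$, then $t\gamma\in U$, and there is no failure. The other strings of $U_1\cap U_2$ are $t=f(w)\tau$ with $w\in L(A_1)\cap L(A_2)$, and they satisfy $t\gamma\in U_2\setminus U_1$. Hence $L$ is LOC if and only if $L(A_1)\cap L(A_2)=\emptyset$.
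\end{proof}

LOC verification for NFAs belongs to \PSPACE~\cite[Thm.~6]{M26}. Combining this with the propositions above gives the classification.

\begin{theorem}\label{thm:main}
Over a trivial signature, every plant is LOC. For every fixed nontrivial signature $\sigma$, the following hold.
\begin{description}
\item[(a)] LOC verification is \PSPACE-complete for NFAs and \NL-complete for DFAs.
\item[(b)] If $\sigma$ is one-sided, then $2^{n-O(\sqrt n)}\le\ell_\sigma(n)\le n2^n$, and LOC of NFAs is decidable in time $O^*(2^n)$. Under SETH, no smaller base is possible.
\item[(c)] If $\sigma$ is two-sided, then $4^{n-O(\sqrt n)}\le\ell_\sigma(n)\le4^n$, and LOC of NFAs is decidable in time $O^*(4^n)$. Under SETH, no base below $4$ is possible if $|\So|\ge2$, and no base below $2$ if $|\So|=1$.
\item[(d)] If $\sigma$ is one-sided and full, LOC of DFAs is decidable in time $O(n\alpha(n))$. Otherwise, it is decidable in time $O(n^2)$, and under SETH no smaller exponent is possible. \qed
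\end{description}
\end{theorem}

Every nontrivial signature with a relabeling falls under (b), whereas (c) with $|\So|\ge2$ applies already to a projection on three events.

\section{The Multi-Agent Condition}\label{sec:lroc}
Let $R$ be a relabeling and $L$ a prefix-closed language. A counterexample to LROC~\cite{LKL22} consists of strings $s,s'\in L$ with $P(s)=P(s')$ and events $b,b'\in\Suo$ with $R(b)=R(b')$ such that $sb\in L$, $s'b'\in L$, and $s'b\notin L$. Its length is again $\max\{|s|,|s'|\}$. Although the condition compares two look-alike strings, it behaves like one-sided LOC.

\begin{theorem}\label{thm:lroc}
Fix $\Sigma$, $\So$, and $R$. If $R$ merges no unobservable events, LROC always holds. Otherwise, its verification is \PSPACE-complete for NFAs and \NL-complete for DFAs. In that case, the worst-case length of a shortest counterexample for $n$-state NFAs lies between $2^{n-O(\sqrt n)}$ and $n2^n$, LROC is decidable in time $O^*(2^n)$, and under SETH no smaller base is possible.
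\end{theorem}
\begin{proof}
A counterexample needs $b\neq b'$, which gives the first claim. Membership in \PSPACE{} is shown in~\cite[Prop.~10]{M26}. For the other upper bounds, build $\mathcal G_1$ with $P$ in place of $M$. Then LROC fails if and only if there are a reachable node $(X,q)$ and merged unobservable events $b,b'$ with $\delta(q,b)\neq\emptyset$, $\delta(X,b')\neq\emptyset$, and $\delta(X,b)=\emptyset$. The bounds follow as in Propositions~\ref{prop:nfa-upper} and~\ref{prop:dfa-upper}.

For the lower bounds, let $a,b$ be merged unobservable events. Consider~\eqref{eq:L} with $K_1\subseteq\{a,b\}^+$, $F_1=\{b\}$, and $K_2=\emptyset$. In a counterexample, some event is disabled after $s'$, and so $s'\in K_1$. Conversely, every $s'\in K_1$ gives a counterexample with $s=\varepsilon$ and $b'=a$, since $P(s')=\varepsilon$, $b\in L$, $s'a\in L$, and $s'b\notin L$. This replaces Lemma~\ref{lem:one} in the proof of Proposition~\ref{prop:hard} and in the proofs of the first claims of Propositions~\ref{prop:length} and~\ref{prop:seth}. All three constructions use the code $h_{a,b}$ and work for any set $F_1$.
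\end{proof}

\section{Conclusion}\label{sec:concl}
Restricting the alphabet or the mask does not remove the \PSPACE-hardness of LOC or LROC unless it makes the condition trivial. It does change the size of the search. Shortest counterexamples to LOC grow with base $4$ for two-sided and with base $2$ for one-sided signatures, and deterministic plants are verifiable in almost linear time for full one-sided signatures. Under SETH, the bases and exponents of our running times for LOC are optimal, with one possible exception: for nondeterministic plants over a two-sided signature with a single observable event, we do not know whether a base below $4$ can be achieved.

\begin{thebibliography}{99}
\bibitem{WW96} K. C. Wong, W. M. Wonham, Hierarchical control of discrete-event systems, Discrete Event Dyn. Syst. 6 (3) (1996) 241--273.
\bibitem{BKMSS11} O. Boutin, J. Komenda, T. Masopust, K. Schmidt, J. H. van Schuppen, Hierarchical control with partial observations: Sufficient conditions, in: Proc. IEEE CDC-ECC, 2011, pp. 1817--1822.
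\bibitem{LKL22} Y. Liu, J. Komenda, Z. Li, Supervisory control of multi-agent discrete-event systems with partial observation, IEEE Control Syst. Lett. 6 (2022) 1867--1872.
\bibitem{MKMJ26} S. Miao, J. Komenda, T. Masopust, Y. Ji, Supervisory control under partial observation: Where observation consistency becomes decidable, arXiv:2609.27899 (2026).
\bibitem{M26roc} T. Masopust, Deciding relabeling observation consistency in multi-agent discrete-event systems, arXiv:2608.18866 (2026).
\bibitem{KM20} J. Komenda, T. Masopust, Conditions for hierarchical supervisory control under partial observation, in: Proc. WODES, 2020, pp. 303--308.
\bibitem{M26} T. Masopust, Complexity of local observation consistency in discrete-event systems, arXiv:2608.10111 (2026).
\bibitem{BMO23} J. Balun, T. Masopust, P. Osi\v{c}ka, Speed me up if you can: Conditional lower bounds on opacity verification, arXiv:2304.09920 (2023).
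\bibitem{KRS09} J.-Y. Kao, N. Rampersad, J. Shallit, On NFAs where all states are final, initial, or both, Theoret. Comput. Sci. 410 (47--49) (2009) 5010--5021.
\bibitem{R24} A. Ryzhikov, On shortest products for nonnegative matrix mortality, arXiv:2405.19622 (2024).
\bibitem{P14} P. N. Pena, H. J. Bravo, A. E. C. da Cunha, R. Malik, S. Lafortune, J. E. R. Cury, Verification of the observer property in discrete event systems, IEEE Trans. Automat. Control 59 (8) (2014) 2176--2181.
\bibitem{AB09} S. Arora, B. Barak, Computational Complexity: A Modern Approach, Cambridge Univ. Press, 2009.
\bibitem{IP01} R. Impagliazzo, R. Paturi, On the complexity of $k$-SAT, J. Comput. System Sci. 62 (2) (2001) 367--375.
\bibitem{IPZ01} R. Impagliazzo, R. Paturi, F. Zane, Which problems have strongly exponential complexity?, J. Comput. System Sci. 63 (4) (2001) 512--530.
\bibitem{W05} R. Williams, A new algorithm for optimal 2-constraint satisfaction and its implications, Theoret. Comput. Sci. 348 (2--3) (2005) 357--365.
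\bibitem{HK71} J. E. Hopcroft, R. M. Karp, A linear algorithm for testing equivalence of finite automata, Tech. Rep. 71-114, Cornell University, 1971.
\bibitem{T75} R. E. Tarjan, Efficiency of a good but not linear set union algorithm, J. ACM 22 (2) (1975) 215--225.
\bibitem{MS72} A. R. Meyer, L. J. Stockmeyer, The equivalence problem for regular expressions with squaring requires exponential space, in: Proc. SWAT, 1972, pp. 125--129.
\bibitem{J75} N. D. Jones, Space-bounded reducibility among combinatorial problems, J. Comput. System Sci. 11 (1) (1975) 68--85.
\bibitem{SM73} L. J. Stockmeyer, A. R. Meyer, Word problems requiring exponential time, in: Proc. STOC, 1973, pp. 1--9.
\bibitem{W16} M. Wehar, On the complexity of intersection non-emptiness problems, Ph.D. thesis, University at Buffalo, 2016.
\bibitem{GM24} J. F. Groote, J. Martens, A quadratic lower bound for simulation, arXiv:2411.14067 (2024).
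\end{thebibliography}

\end{document}
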